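# Efficiency and admissibility of filter-type methods for the deconvolution of probability densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We rank linear deconvolution methods by the sample size they need, when optimally tuned, to reach a given mean integrated squared error at a fixed density. For monotone filters of fixed shape, and densities with a regularly or rapidly varying spectral tail, we determine the minimal complete class. Every shape outside this class asymptotically wastes a fixed fraction of the sample at all such densities. The best efficiency that one shape can guarantee at these densities is 0.7516…, and we give the unique shape attaining it. Two further results need no regularity of the spectrum. For ordinary smooth noise of order above 1/2, we compute the exact worst case of the upper asymptotic efficiency of modified mollification relative to Tikhonov regularization. For Gaussian noise and any compactly supported density, mollification is asymptotically as efficient as the best of all filters, while the spectral cutoff needs $e$ times more data. This last result holds outside a set of sample sizes of logarithmic density zero.

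## 1 Introduction

Maréchal, Simar and Vanhems [16] placed deconvolution kernels, the spectral cutoff, Tikhonov regularization and mollification in a single class of *filter-type methods*. They tuned each method optimally for a simulated density, and mollification came first. This raises two questions. Does the ranking hold beyond the example? And which filters cannot be improved upon?

Convergence rates (see Fan [11], and Hohage et al. [14] for mollification) do not decide these questions, since many methods share the same rate. The closest earlier work concerns exact risks at a fixed density. Watson and Leadbetter [21] found the best filter for a given density, Davis [7] compared it with the sharp cutoff, and Cline [6] treated regularly varying characteristic functions. Cline [5] also showed that, at a fixed bandwidth, the admissible kernels are those whose Fourier transform takes values in $[0,1]$. That criterion does not separate monotone filters.

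Known comparisons valid for every signal involve a constant factor, as in Devroye [8] for superkernels, Dhillon et al. [9] for cutoff against ridge regression, and Ali et al. [1] for gradient flow against ridge regression. Nonlinear procedures can mimic the best monotone filter (Rigollet [18]), but they do not rank the linear methods.

We use the criterion with which Hodges and Lehmann [13] and Chernoff and Savage [4] ranked tests, namely the limiting ratio of sample sizes giving equal performance. Tuning is optimal for the true density. Our results are as follows.

1. We find the minimal complete class of monotone filter shapes, for densities with a regular spectral tail (Theorem 3). Under ordinary smooth noise of order above 1/2, it contains the cutoff and the limiting shape of mollification with the usual mollifiers. It excludes Tikhonov regularization and the usual monotone kernels.
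2. We find the shape with the best guaranteed efficiency at these densities (Theorem 7).
3. We show that such comparisons extend, along a sequence of tunings, to square integrable densities with unbounded spectrum (Theorem 8). This gives the sharp constant comparing modified mollification with Tikhonov regularization (Theorem 12).
4. For Gaussian noise, we compute the efficiency of all four methods relative to the best of all filters. The result covers every density with $E\exp|X|^k<\infty$ for some $k>2$, and a set of sample sizes of logarithmic density one (Theorem 13).

Section 2 defines the criterion, and Section 3 contains the general theory. Section 4 applies it to the four methods, and Section 5 gives numerical values. Section 6 concludes, and an appendix states the classical results that we use.

## 2 Setting

### 2.1 Model and required sample size

We observe $n$ independent copies of $Y=X+\varepsilon$, where $X$ and $\varepsilon$ are independent. The variable $X$ has a density $f\in L^2(\mathbb R)$, and the law $\gamma$ of $\varepsilon$ is known. We write $\hat f(\xi)=\int e^{-2i\pi x\xi}f(x)\,dx$ and $\hat g_n(\xi)=n^{-1}\sum_j e^{-2i\pi\xi Y_j}$.

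A *multiplier* is a measurable function $w$ with $|w|\le1$ and $w(-\xi)=\overline{w(\xi)}$. It defines the estimator with Fourier transform $w\hat g_n/\hat\gamma$. The mean integrated squared error of this estimator is

$$R_n(w)=B(w)+\frac{V(w)-A(w)}{n},$$

where

$$B(w)=\int|1-w|^2|\hat f|^2,\qquad V(w)=\int\frac{|w|^2}{|\hat\gamma|^{2}},\qquad A(w)=\int|w|^2|\hat f|^2\le\|f\|^2 .$$

We treat $n$ as a real variable. A *method* $M$ is a family of multipliers. The sample size it needs to reach the risk $\eta$ is

$$N_M(\eta)=\inf\Big\{\frac{V(w)-A(w)}{\eta-B(w)}\ :\ w\in M,\ B(w)<\eta\Big\}.$$

Limits involving $N_M$ are taken as $\eta\downarrow0$. The methods of [16] that we compare are:

| Method | Multiplier |
|---|---|
| deconvolution kernel (DK) | $\hat\varphi(h\xi)$ |
| spectral cutoff (SC) | $\mathbb 1\{\lvert\hat\gamma\rvert^2\ge a\}$ |
| Tikhonov (TK) | $\lvert\hat\gamma\rvert^2/(\lvert\hat\gamma\rvert^2+\alpha)$ |
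| modified mollification (MM) | $\lvert\hat\gamma\rvert^2/(\lvert\hat\gamma\rvert^2+\lvert1-\hat\varphi(\beta\xi)\rvert^2)$ |
| mollification (MO) | $\hat\varphi(\beta\xi)$ times the multiplier of MM |

In MM and MO, $\varphi$ is always a probability density of some *order* $r>0$. This means that $|1-\hat\varphi(\xi)|\le c_\varphi|\xi|^r$ for all $\xi$, with asymptotic equality at $0$. It follows that $|1-\hat\varphi(\xi)|\ge c\min(1,|\xi|^r)$ for some $c>0$. Centered densities with finite variance have order 2, and the Cauchy density has order 1.

### 2.2 Scales and profiles

A *scale* is an even measurable function $u(\xi)$, positive and finite almost everywhere, such that

$$\int_{\{u\le v\}}|\hat\gamma|^{-2}\,d\xi\sim v\qquad(v\to\infty). \tag{1}$$

It orders the frequencies and measures them by accumulated variance. Let $\mu$ be the image of $|\hat f|^2d\xi$ under $u$, and let $H(v)=\mu((v,\infty))$. We assume throughout that

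**(A)** $H(v)>0$ for all $v$.

Let $k:(0,\infty)\to[0,1]$ be nonincreasing and left-continuous, with $\kappa(k):=\int_0^\infty k^2<\infty$. We call $k(u)$ a *monotone multiplier*. Let $U_k\ge0$ be a random variable with $P(U_k<v)=(1-k(v))^2$. Then $B(k(u))=EH(U_k)$. Also $EU_k^{1/4}<\infty$, because $k(v)\le\sqrt{\kappa(k)/v}$.

Integrating (1) against $d(-k^2)$ gives $|V(k(u))-\kappa(k)|\le\delta\kappa(k)+C_\delta$ for every $\delta>0$. Moreover $B(k(u))\ge(1-k(v))^2H(v)$, so a small bias forces $\kappa(k)$ to be large. Hence every method made of monotone multipliers satisfies

$$N_M(\eta)\sim\inf\Big\{\frac{\kappa(k)}{\eta-EH(U_k)}\ :\ k(u)\in M,\ EH(U_k)<\eta\Big\}. \tag{2}$$

A *profile* is such a function $K$ with $K(0+)=1$. It defines the method $\{K(u/t):t>0\}$, with bias $B_K(t)=EH(tU_K)$ and required sample size $N_K$. We write $N_0$ for the cutoff profile $\mathbb 1_{(0,1]}$, and we put

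$$P_q(v)=\frac1{1+v^q},\qquad q>\tfrac12 .$$

**Remark 1.** If $\hat\gamma$ has no zeros, the *canonical scale* is $u(\xi)=1+\int_{-|\xi|}^{|\xi|}|\hat\gamma|^{-2}$. Assumption (A) then only excludes band-limited densities.

We call the noise *ordinary smooth of order $\nu$* if, in addition, $|\hat\gamma(\xi)|\sim\mathrm{const}\cdot|\xi|^{-\nu}$. Error-free density estimation is the case $\nu=0$. A multiple of $|\xi|^{2\nu+1}$ is then a scale. In this scale DK has profile $\hat\varphi(v^{1/(2\nu+1)})$, whenever this function is a profile. If $\nu>1/2$ and $p=2\nu/(2\nu+1)$, a multiple of $|\hat\gamma|^{-2/p}$ is also a scale, and in it TK has profile $P_p$.

These three scales are equivalent at infinity, so their tails satisfy $H((1+\delta)v)\le H'(v)\le H((1-\delta)v)$ for large $v$. They therefore give asymptotically the same $N_0$, and the same regular densities in the sense below.

Scales also exist for noises with zeros. For uniform noise, summing over periods shows that a multiple of $|\hat\gamma|^{-3}$ is a scale. ■

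### 2.3 The cost of a profile

Put $I_\theta(x)=\int_1^xy^{-\theta-1}dy$. We call $f$ *regular of index* $\theta\in[0,\infty)$ if, for some positive function $\ell$,

$$\frac{H(t)-H(tx)}{\ell(t)}\to I_\theta(x)\quad(t\to\infty)\qquad\text{for all }x>0. \tag{3}$$

For $\theta>0$, this says that $H$ varies regularly with index $-\theta$. We call $f$ regular of index $\infty$ if $H(tx)/H(t)\to0$ for all $x>1$. Under ordinary smooth noise, a density with $\int_T^\infty|\hat f|^2\sim CT^{-s}$ has index $s/(2\nu+1)$, and the normal density has index $\infty$.

For a positive random variable $U$, let $m_\theta(U)=(EU^{-\theta})^{1/\theta}$, with $m_0(U)=\exp(-E\log U)$ and $m_\infty(U)=\operatorname{ess\,sup}1/U$. This is nondecreasing and left-continuous in $\theta$. Write $m_\theta(K)=m_\theta(U_K)$, and define the *cost*

$$c_\theta(K)=\kappa(K)\,m_\theta(K).$$

The cost is invariant under dilation of $K$, and it does not involve the noise.

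**Proposition 2.** If $f$ is regular of index $\theta$, then $\liminf N_K/N_0\ge c_\theta(K)$. If $\theta=\infty$, or if $c_{\theta'}(K)<\infty$ for some $\theta'>\theta$, then $N_K/N_0\to c_\theta(K)$.

PROOF. Let $\theta<\infty$. By (3), $\mu((t,2t])\sim I_\theta(2)\ell(t)$ varies regularly with index $-\theta$. Potter's bound and the finiteness of $\mu$ give, for each $\delta>0$ and all large $t$,

$$\mu((tx,2tx])\le C\ell(t)\max(x^{-\theta-\delta},x^{\delta})\qquad(x>0). \tag{4}$$

By dyadic summation, $|H(t)-H(tx)|$ obeys a bound of the same form. Suppose that $c_{\theta'}(K)<\infty$, and put $m=m_\theta(K)$. Dominated convergence gives

$$\frac{H(t)-B_K(t)}{\ell(t)}\to EI_\theta(U_K)=I_\theta(1/m). \tag{5}$$

Comparing (5) with (3), we get $H((1+\delta)t/m)\le B_K(t)\le H((1-\delta)t/m)$ for large $t$. Then (2) gives $N_K/N_0\to\kappa(K)m$. For a general $K$, apply the same argument to the lower bound $B_K(t)\ge EH(t\max(U_K,\delta))$, and let $\delta\downarrow0$.

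If $\theta=\infty$, then $B_K(t)\le H(t/m_\infty(K))$. For every $x>1/m_\infty(K)$ and large $t$, we also have $B_K(t)\ge P(U_K\le x)H(tx)\ge H((1+\delta)tx)$. We conclude again by (2). ■

To compute the cost of $P_q$, let $Z$ satisfy $P(Z>y)=(1+y)^{-2}$ for $y>0$, and put

$$\Psi(z)=EZ^z=\Gamma(1+z)\Gamma(2-z),\qquad L=\log\Psi\qquad(-1<z<2).$$

The function $L$ is symmetric about $1/2$. It satisfies $L(0)=0$, $L'(0)=-1$, $L''>0$ and $L^{(4)}>0$. Since $U_{P_q}$ has the law of $Z^{-1/q}$,

$$\kappa(P_q)=\Psi(1/q),\qquad m_0(P_q)=e^{-1/q},\qquad m_\theta(P_q)=\Psi(\theta/q)^{1/\theta}\quad(0<\theta<2q). \tag{6}$$

For $\theta\ge2q$ the cost is infinite.

## 3 The complete class

### 3.1 Definition

Let $\mathcal C$ be the set of profiles of the form

$$K=1\ \text{ on }(0,v_0],\qquad K=\frac{S}{1+S}\ \text{ on }(v_0,\infty),\qquad S(v)=\int_{[0,\infty)}v^{-1-\theta}\,\Pi(d\theta). \tag{7}$$

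Here $v_0\ge0$ and the positive measure $\Pi$ are not both zero, and $S$ is finite on $(v_0,\infty)$.

The choice $\Pi=0$ gives the cutoff. A unit point mass with $v_0=0$ gives $P_q$ with $q\ge1$. Under ordinary smooth noise, (7) is asymptotically a penalized least squares filter. Its penalty vanishes on a band of low frequencies, and elsewhere it is a harmonic mixture of the Sobolev penalties $|\xi|^{2r}$ with $r\ge1/2$.

### 3.2 Completeness and minimality

**Theorem 3.** Let $K$ be a profile.

(a) If $K\notin\mathcal C$, there are a number $\lambda>1$ and a profile $K'\in\mathcal C$, equal to 1 near 0, such that $c_\theta(K)\ge\lambda c_\theta(K')$ for all $\theta\in[0,\infty]$. Consequently, for every noise, every scale and every regular density,

$$\liminf N_K/N_{K'}\ge\lambda .$$

(b) If $K\in\mathcal C$ and the profile $K'$ is not a dilate of $K$, there is $\theta\in(0,\infty)$ such that $c_\theta(K)<c_\theta(K')$, and such that $\limsup N_K/N_{K'}<1$ at every regular density of index $\theta$.

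The proof uses two lemmas. It follows Wald's scheme of taking limits of Bayes rules [20], and the flat part of (7) is analogous to the truncation in Matthes and Truax [17]. For $0\le\theta<\infty$, put

$$J_\theta(k)=\int_0^\infty\big[(1-k(v))^2-\mathbb 1_{\{v>1\}}\big]v^{-\theta-1}dv .$$

This is a convex functional of $k\in L^2$ with values in $[0,1]$, and it takes values in $(-\infty,\infty]$. For a profile, $J_\theta(K)=-I_\theta(1/m_\theta(K))$, which is an increasing function of $m_\theta(K)$.

**Lemma 4.** Let $K$ be given by (7). Let $K'$ be a profile equal to 1 on $(0,v_0]$, with $\kappa(K')\le\kappa(K)$ and $m_\theta(K')\le m_\theta(K)$ for $\Pi$-almost all $\theta$. Then $K'=K$.

PROOF. Put $\Delta=(1-K')^2-(1-K)^2$, which vanishes on $(0,v_0]$. On $(v_0,\infty)$ we have $(1-K)^2S\le1/4$. By Tonelli's theorem, $J_\theta(K)<\infty$ for $\Pi$-almost all $\theta$. Hence $\int\Delta(v) v^{-\theta-1}dv\le0$ for $\Pi$-almost all $\theta$.

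The negative part of $\Delta S$ is at most $\min(1/4,2K'S)$. This is integrable, since $K'\in L^2$ and $S=O(1/v)$ at infinity. We may therefore integrate in $\theta$, which gives $\int_{v_0}^\infty\Delta S\le0$. Finally, on $(v_0,\infty)$,

$$\Delta S+K'^2-K^2=(1+S)(K'-K)^2 .$$

The integral of the left side is nonpositive, so $K'=K$. ■

**Lemma 5.** For every profile $K$ there is $k\in\mathcal C$ with $\kappa(k)\le\kappa(K)$ and $m_\theta(k)\le m_\theta(K)$ for all $\theta\in[0,\infty]$.

PROOF. The set $\Theta=\{\theta\in[0,\infty):J_\theta(K)<\infty\}$ is either empty or an interval containing 0. If it is empty, a cutoff will do. Otherwise, let $\Theta_j\ni0$ be finite sets increasing to a dense subset of $\Theta$.

Minimize $\int k^2$ over measurable $k$ with values in $[0,1]$, subject to

$$J_\theta(k)\le J_\theta(K)+1/j\qquad(\theta\in\Theta_j).$$

The constraint set is convex. It is closed in $L^2$, by Fatou's lemma on $(0,1)$ and the Cauchy–Schwarz inequality on $(1,\infty)$. So a minimizer $k_j$ exists, and $\int k_j^2\le\kappa(K)$.

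The profile $K$ is strictly feasible. Hence there is a measure $\Pi_j$ on $\Theta_j$ such that $k_j$ minimizes $\int k^2+\int J_\theta(k)\,\Pi_j(d\theta)$ among the $k$ for which all these functionals are finite. Changing $k_j$ on a compact subinterval of $(0,\infty)$ keeps them finite. Therefore $k_j$ minimizes the integrand almost everywhere, that is,

$$k_j=\frac{S_j}{1+S_j},\qquad S_j(v)=\int v^{-1-\theta}\,\Pi_j(d\theta).$$

In particular, $k_j$ is nonincreasing and $k_j(v)\le\sqrt{\kappa(K)/v}$.

By Helly's theorem, a subsequence converges pointwise to a nonincreasing function $k$, and $\int k^2\le\kappa(K)$. Fatou's lemma on $(0,1)$ and dominated convergence on $(1,\infty)$ give $J_\theta(k)\le J_\theta(K)$ for $\theta\in\bigcup\Theta_j$. In particular $k(0+)=1$. By left-continuity in $\theta$, we get $m_\theta(k)\le m_\theta(K)$ on all of $[0,\infty]$.

Let $v_0=\inf\{v:k(v)<1\}$. For $v>v_0$, the Laplace transforms $vS_j(v)=\int e^{-\theta\log v}\,\Pi_j(d\theta)$ have finite limits. By the continuity theorem, the limit is the Laplace transform of a measure $\Pi$ on $[0,\infty)$. After possibly changing $k(v_0)$, we obtain $k\in\mathcal C$. ■

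PROOF OF THE THEOREM. (a) Take $k$ from Lemma 5. Since $k\ne K$, the profile $\bar K=(K+k)/2$ satisfies

$$\kappa(\bar K)\le\kappa(K)-\tfrac14\|K-k\|^2<\kappa(K).$$

By convexity of $J_\theta$, we also have $m_\theta(\bar K)\le m_\theta(K)$ for all $\theta$. Apply Lemma 5 to $\bar K$, and replace the result by 1 on a short interval $(0,\delta]$. This replacement stays in $\mathcal C$, does not increase $m_\theta$, and adds at most $\delta$ to $\kappa$. For small $\delta$, the resulting profile $K'$ works with $\lambda=\kappa(K)/\kappa(K')>1$. All its costs are finite, so Proposition 2 gives the last assertion.

(b) Dilate $K'$ so that $\kappa(K')=\kappa(K)$, and suppose that $m_\theta(K')\le m_\theta(K)$ on $(0,\infty)$. Letting $\theta\to\infty$ shows that $K'=1$ on $(0,v_0]$. Since $1-K=O(v)$ at 0, we have $m_1(K)<\infty$, so the inequality also extends to $\theta=0$. Lemma 4 then gives $K'=K$, a contradiction.

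Thus $c_\theta(K)<c_\theta(K')$ for some $\theta\in(0,\infty)$. By left-continuity, this persists for a slightly smaller $\theta$, at which Proposition 2 applies. ■

**Remark 6.** Every member of $\mathcal C$ satisfies $1-K=O(v)$ at 0 and $K=O(1/v)$ at infinity. Except for the cutoff, it is also bounded below by a power of $v$ at infinity. So part (a) applies to:

- the profiles $P_p$ with $p<1$, which describe Tikhonov regularization under ordinary smooth noise of order above 1/2;
- the profiles $1-\exp(-v^{-p})$ with $1/2<p<1$, which describe gradient flow under the same noise;
- the Gaussian kernel;
- every continuous profile with bounded support, such as those of the trapezoidal flat-top kernel, Pinsker's filter and the kernel $\hat\varphi(\xi)=(1-\xi^2)_+^3$.

Part (b) is not vacuous. Under ordinary smooth noise, the densities with $\hat f=(1+\xi^2)^{-b/4}$, $b>1$, realize every index in $(0,\infty)$. ■

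### 3.3 The most efficient profile

Lemma 4 with $\Pi=\delta_\theta$ shows that $P_{1+\theta}$ minimizes $c_\theta$. This is the classical optimal filter [21]. By (6), the minimal cost is

$$c^*_\theta=\Psi(z)^{1/z},\qquad z=\frac\theta{1+\theta}.$$

It increases from $c_0^*=1/e$ to $c^*_\infty=1$. We call $c_\theta^*/c_\theta(K)$ the *efficiency* of $K$ at index $\theta$.

Let $\tau=0.7632\ldots$ be the solution of $(1+\tau)\log(1+\tau)=1$, and define

$$K_*(v)=\begin{cases}1,&v\le1,\\ \tau/(\tau+v),&v>1,\end{cases}\qquad\kappa_*=\kappa(K_*)=1+\frac{\tau^2}{1+\tau}.$$

**Theorem 7.** The efficiency of $K_*$ is at least $1/\kappa_*=0.7516\ldots$ at every index $\theta\in[0,\infty]$. Every profile that is not a dilate of $K_*$ has efficiency below $1/\kappa_*$ at some $\theta\in(0,\infty)$. Moreover, $K_*$ has efficiency exactly $1/\kappa_*$ at $\theta=0$ and at $\theta=\infty$.

PROOF. The variable $\log U_{K_*}$ is nonnegative, with survival function $h(x)=1-(1+\tau e^{-x})^{-2}$. By the choice of $\tau$,

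$$\int_0^\infty h=\log(1+\tau)+\frac{\tau}{1+\tau}=1 .$$

So $m_0(K_*)=1/e$ and $m_\infty(K_*)=1$, which proves the last assertion.

With $y=\tau e^{-x}$, the derivative of $\log h$ with respect to $\log y$ is $1+y/(2+y)-2y/(1+y)$. This decreases in $y$, so $h$ is log-concave. Also $h(0)>2/3$, because $1+\tau>\sqrt3$. Hence the probability density $h$ crosses the probability density $\frac23e^{-2x/3}$ exactly once, from above. For $0<\theta<\infty$, it follows that

$$EU_{K_*}^{-\theta}=1-\theta\int_0^\infty e^{-\theta x}h(x)\,dx\le1-\frac{2\theta}{2+3\theta}=\frac{2-z}{2+z}\le e^{-z}.$$

Thus $m_\theta(K_*)\le e^{-(1-z)}$.

The function $L(z)+z(1-z)$ has double zeros at 0 and 1 and a positive fourth derivative. By the Hermite remainder formula, it is nonnegative on $[0,1]$. Hence $c_\theta^*\ge e^{-(1-z)}\ge m_\theta(K_*)$, which is the first assertion.

Conversely, suppose that $c_\theta(K)\le\kappa_*c_\theta^*$ on $(0,\infty)$. Dilate $K$ so that $\kappa(K)=\kappa_*$. Then $m_\theta(K)\le c_\theta^*$. Letting $\theta\to\infty$ gives $K=1$ on $(0,1]$, and letting $\theta\to0$ gives $m_0(K)\le m_0(K_*)$. Lemma 4 with $v_0=1$ and $\Pi=\tau\delta_0$ yields $K=K_*$. ■

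### 3.4 Arbitrary densities

We say that $K$ is *of convex type* if $t\mapsto(1-K(1/t))^2$ is convex. This holds for the Tikhonov and gradient flow profiles of Remark 6.

**Theorem 8.** Let $K$ and $K'$ be profiles, with $K'=1$ near 0, and put $\lambda=\inf_{0\le\theta<\infty}c_\theta(K)/c_\theta(K')$. Let $f$ be any square integrable density satisfying (A).

(a) For every $\lambda'\in(0,\lambda)$ there is $\sigma>0$, independent of $f$ and of the noise, such that for arbitrarily large $t$,

$$R_{n/\lambda'}\big(K'(u/(\sigma t))\big)\le R_n\big(K(u/t)\big)\qquad\text{for all }n .$$

(b) If $K$ is of convex type, then $\limsup N_K/N_{K'}\ge\lambda$.

In particular, this applies to the pair $K,K'$ of Theorem 3(a). The proof again uses two lemmas. The first is in the spirit of the convolution inequalities of Drasin and Shea [10].

**Lemma 9.** Let $U$ and $U'$ be positive random variables, each with a finite moment of some positive order. Let $\rho<1$ and $\bar\theta\in(0,\infty]$. Assume that $m_\theta(U')$ is finite and at most $\rho\,m_\theta(U)$ for $0\le\theta<\bar\theta$. If $\bar\theta<\infty$, assume also that $m_\theta(U)=\infty$ for some $\theta<\bar\theta$.

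Then the tail $H$ of any finite measure $\mu$ on $(0,\infty)$ satisfies $EH(tU')\le EH(tU)$ for arbitrarily large $t$.

PROOF. Suppose that $F(t):=EH(tU)-EH(tU')<0$ for all $t\ge t_0$. Put $M_\theta=\int v^\theta d\mu$ and $\theta^*=\sup\{\theta\ge0:M_\theta<\infty\}$. For $\theta>0$,

$$\int_0^\infty EH(tU)\,\theta t^{\theta-1}dt=M_\theta\,EU^{-\theta}.$$

Hence

$$M_\theta\,EU^{-\theta}\le H(0)t_0^\theta+M_\theta\,EU'^{-\theta}. \tag{8}$$

If $\bar\theta<\infty$ and $\theta^*\ge\bar\theta$, then (8) fails at a positive $\theta<\bar\theta$ with $m_\theta(U)=\infty$.

If $\theta^*=\bar\theta=\infty$, then (8) gives $M_\theta\,EU'^{-\theta}\le H(0)t_0^\theta$ for all large $\theta$. So $EH(tU')=0$ for $t>t_0$, which contradicts $F<0$.

It remains to treat $\theta^*<\bar\theta$. Replacing $U$ by $\max(U,\delta_0)$ can only decrease $F$. So we may assume that $U$ is bounded away from 0, and that $m_{\theta^*}(U)>m_{\theta^*}(U')$. Put $\Delta(x)=P(U<x)-P(U'<x)$. Then

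$$F(t)=\int\Delta(v/t)\,\mu(dv),\qquad d:=\int_0^\infty\Delta(x)x^{-\theta^*-1}dx>0 .$$

For small $\delta>0$, the integral $\int|\Delta(x)|x^{-\theta^*-1}e^{\delta|\log x|}dx$ is finite.

Consider the weights $\omega_R(t)=t^{\theta^*}\min(t^\delta,R^{2\delta}t^{-\delta})$, which are $\mu$-integrable. The ratio $\omega_R(v/x)/\omega_R(v)$ lies between $x^{-\theta^*}e^{-\delta|\log x|}$ and $x^{-\theta^*}e^{\delta|\log x|}$. So, if $\delta$ is small enough,

$$\int_0^\infty\Delta(x)\,\omega_R(v/x)\frac{dx}x\ge\frac d2\,\omega_R(v)\qquad\text{for all }v,R>0 .$$

By Fubini's theorem,

$$\frac d2\int\omega_R\,d\mu\le\int_0^\infty F(t)\,\omega_R(t)\frac{dt}t\le H(0)\int_0^{t_0}t^{\theta^*+\delta-1}dt .$$

Letting $R\to\infty$ gives $M_{\theta^*+\delta}<\infty$, a contradiction. ■

**Lemma 10.** Let $K$ be of convex type. Suppose that, for arbitrarily large $t$, a method $M$ contains a multiplier $w$ with $B(w)\le B_K(t)$ and $V(w)\le\kappa(K)t/\lambda$. Then $\limsup N_K/N_M\ge\lambda$.

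PROOF. The function $B_K$ is convex and positive, and it tends to 0. Let $s\mapsto\eta-s/m$, with $m>0$, be a supporting line of $B_K$ at such a point $t$. Then $\eta\le2B_K(t/2)\to0$. Since $\eta-B_K(s)\le s/m$ for all $s$, (2) gives $N_K(\eta)\ge(1-o(1))\kappa(K)m$. Since $\eta-B(w)\ge t/m$, we have $N_M(\eta)\le\kappa(K)m/\lambda$. ■

PROOF OF THE THEOREM. Choose $\lambda''\in(\lambda',\lambda)$, and put $\sigma=\kappa(K)/(\lambda''\kappa(K'))$. Lemma 9 applies to $U=U_K$ and $U'=\sigma U_{K'}$, with $\bar\theta=\infty$. It gives $B_{K'}(\sigma t)\le B_K(t)$ for arbitrarily large $t$. The corresponding values of $V$, and of $V-A$, are asymptotic to $\kappa(K)t/\lambda''$ and $\kappa(K)t$. This proves (a), and (b) follows from Lemma 10. ■

## 4 Comparisons

### 4.1 The profiles of the classical methods

In the canonical scale, write $|\hat\gamma|^{-2}=G(u)$ and $|\xi|=\Xi(u)$. Consider the assumption

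**(N)** $\hat\gamma$ has no zeros, and $G$ varies regularly with index $p\in(1/2,1]$.

It holds with $p=2\nu/(2\nu+1)$ for ordinary smooth noise of order $\nu>1/2$. It holds with $p=1$ for stable noise, including the Cauchy and Gaussian laws.

Since $\Xi'=1/(2G)$, Karamata's theorem shows that $\Xi$ varies regularly with index $1-p$. Also, $\mu$ has density $|\hat f|^2|\hat\gamma|^2$. So a density with $|\hat f|^2\sim C|\xi|^{-b}$ is regular of index $(b-1)(1-p)$. For a mollifier of order $r$, put

$$q=p+2r(1-p).$$

**Proposition 11.** Assume (N), and let $f$ be regular of index $\theta$. Then $N_{SC}\sim N_0$, and

- $N_{TK}/N_0\to c_\theta(P_p)$ if $\theta<2p$;
- $N_{MM}/N_0\to c_\theta(P_q)$ if $\theta<2q$;
- $N_{MO}/N_0\to c_\theta(P_q)$ if $\theta<q$.

PROOF. For large $t$, the set $\{G(u)\le G(t)\}$ lies between $\{u\le(1-\delta)t\}$ and $\{u\le(1+\delta)t\}$. This settles SC.

For MM and MO, a small bias forces $\beta\to0$. The function $G_1=\Xi^{2r}G$ varies regularly with index $q$. Parametrize by $t$ through $c_\varphi^2\beta^{2r}G_1(t)=1$. The multiplier $w_t$ of MM then satisfies

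$$\frac1{w_t}-1=\frac{G_1(u)}{G_1(t)}\cdot\frac{|1-\hat\varphi(\beta\xi)|^2}{c_\varphi^2|\beta\xi|^{2r}}\le\frac{G_1(u)}{G_1(t)} . \tag{9}$$

When $u/t$ stays in a compact subset of $(0,\infty)$, we have $\beta\xi\to0$, because $G(t)\to\infty$. So $w_t-P_q(u/t)\to0$ uniformly there. Potter's bound also gives

$$|1-w_t|^2\le C(u/t)^{2q-\delta}\qquad(u\le t),$$

$$|w_t|\le C\max\Big(\frac{G_1(t)}{G_1(u)},\frac1{G(u)}\Big)\le C'(t/u)^{p-\delta}\qquad(u\ge t).$$

For MO the same statements hold with $q$ in place of $2q$ in the first bound, because $|1-\hat\varphi(\beta\xi)|^2\le G_1(u)/G_1(t)$.

Dominated convergence now gives $V(w_t)\sim\kappa(P_q)t$. Summing over dyadic values of $u/t$ and using (4), we get $B(w_t)-B_{P_q}(t)=o(\ell(t))$ in the stated ranges of $\theta$. So (5) holds for $B(w_t)$, and we conclude as in Proposition 2. For TK, take $\alpha=1/G(t)$ and argue in the same way with $G$ in place of $G_1$. ■

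Thus the limiting profile of mollification lies in $\mathcal C$ whenever $r\ge1/2$. That of Tikhonov regularization lies in $\mathcal C$ only when $p=1$.

### 4.2 Tikhonov versus mollification

**Theorem 12.** Let the noise be ordinary smooth of order $\nu>1/2$, and let the mollifier have order $r$. Put

$$\Lambda=\frac{\Psi(1/p)\,e^{-1/p}}{\Psi(1/q)\,e^{-1/q}},\qquad p=\frac{2\nu}{2\nu+1},\qquad q=\frac{2\nu+2r}{2\nu+1}.$$

Then

$$\inf_f\ \limsup_{\eta\downarrow0}\frac{N_{TK}(\eta)}{N_{MM}(\eta)}=\Lambda ,$$

where the infimum is over all square integrable densities that are not band-limited. At every regular density, the ratio converges to a limit in $[\Lambda,\infty]$. If $r\le1$, then $\Lambda>1$.

PROOF. We use the scale in which TK is exactly the method of profile $P_p$ (Remark 1). Put $\sigma=e^{1/p-1/q}$. Since $L$ is convex and $L'(0)=-1$, (6) gives

$$m_\theta(P_q)\le\sigma\,m_\theta(P_p)\qquad(0\le\theta<2q), \tag{10}$$

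with equality at $\theta=0$.

Fix $\delta>0$. By (9), for large $t$ we have $1/w_t-1\le((1+\delta)u/t)^q$ outside a fixed compact set of frequencies. On that set, $1/w_t-1=O(t^{-q})$. Hence

$$B(w_t)\le B_{P_q}\big(t/(1+\delta)\big)+O(t^{-2q}). \tag{11}$$

Apply Lemma 9 with $U=(1+\delta)U_{P_p}$, $U'=(1+\delta)^2\sigma U_{P_q}$ and $\bar\theta=2q$. For arbitrarily large $t$,

$$B_{P_q}\big((1+\delta)^2\sigma t\big)\le B_{P_p}\big((1+\delta)t\big)\le B_{P_p}(t)-ct^{-2p},$$

where the last gain comes from the frequencies $|\xi|\le1$.

Since $q>p$, (11) shows that MM with parameter $(1+\delta)^3\sigma t$ has bias at most $B_{P_p}(t)$. Its value of $V$ is asymptotic to $(1+\delta)^3\kappa(P_p)t/\Lambda$. Lemma 10 and $\delta\downarrow0$ give $\limsup N_{TK}/N_{MM}\ge\Lambda$.

If $f$ is regular of index $\theta<2q$, Propositions 2 and 11 show that the ratio tends to $c_\theta(P_p)/c_\theta(P_q)$. This is at least $\Lambda$ by (10), and it tends to $\Lambda$ as $\theta\downarrow0$. By Remark 6, the infimum therefore equals $\Lambda$.

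If $\theta\ge2q$, then $H(v)=O(v^{-s})$ for any $s\in(2p,2q)$. By (11), $N_{MM}=O(\eta^{-1-1/s})$. On the other hand $N_{TK}\ge c\eta^{-1-1/(2p)}$, so the ratio tends to infinity.

Finally, $\log\Lambda=D(1/p)-D(1/q)$, where $D(z)=L(z)-z$. The function $D$ is strictly convex, with its minimum at 1. Since $L''$ is convex and symmetric about $1/2$, we have $D(1-x)\le D(1+x)$ for $0\le x<1$. If $r\le1$, then $|1/q-1|<1/p-1$, and therefore $D(1/q)<D(1/p)$. ■

So, with a Cauchy mollifier and such a noise, there is no density in this class at which Tikhonov regularization is eventually more efficient than modified mollification.

### 4.3 All filters under Gaussian noise

For Gaussian noise, light tails can replace the regularity of the spectrum, and the benchmark can be the best of all multipliers.

**Theorem 13.** Let the noise be Gaussian. Let $f\in L^2$ be any density with $E\exp|X|^k<\infty$ for some $k>2$, for instance any compactly supported one. Let $\eta_n=\inf_wR_n(w)$, the infimum being over all multipliers.

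There is a set $\mathcal E\subset(1,\infty)$, with $\int_{\mathcal E\cap(1,x)}dn/n\sim\log x$, such that as $n\to\infty$ in $\mathcal E$,

$$N_{MO}(\eta_n)\sim N_{MM}(\eta_n)\sim N_{TK}(\eta_n)\sim n,\qquad N_{SC}(\eta_n)\sim e\,n,\qquad\frac{N_{DK}(\eta_n)}{n}\to\infty .$$

The mollifier may have any order. In DK, $\varphi$ is any integrable kernel with $|\hat\varphi|\le\hat\varphi(0)=1$.

PROOF. Write $|\hat\gamma|^{-2}=e^{b\xi^2}$. The function $\hat f$ is entire. By Young's inequality, $|\hat f(z)|\le C\exp(C|z|^\omega)$ with $\omega=k/(k-1)\in(1,2)$.

*Step 1: good frequencies.* Let $R$ be a large power of 2. By Landau's lemma, $\hat f=e^{h}\prod_j(z-z_j)$ on $|z|<4R$, with $O(R^\omega)$ factors and with $|h'|=O(R^{\omega-1})$ on $|z|\le2R$. Moreover,

$$\int_{R/2}^R\sum_j\min\big(R^{\omega/2},|T-z_j|^{-1}\big)\,dT=O(R^\omega\log R).$$

So $\sum_j|T-z_j|^{-1}<R^{\omega/2}$ for all $T\in[R/2,R]$ outside a set of measure $o(R)$. Taking the union over $R$, these points $T$ form a set $\mathcal T$ of density one.

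For such $T$, the inequality $|z-z_j|\le|T-z_j|\exp(|z-T|/|T-z_j|)$ gives

$$|\hat f(z)|\le|\hat f(T)|\exp\big(CT^{\omega/2}|z-T|\big) \tag{12}$$

for $|z|\le2R$. The bound extends to real $z>2R$, because there $|\hat f(z)|\le\hat f(0)$ and $|z-T|\ge T$.

*Step 2: good sample sizes.* For $T\in\mathcal T$, put $n(T)=e^{bT^2}/|\hat f(T)|^2$, and let $\mathcal E=n(\mathcal T)$. For $T<T'$ in $\mathcal T$, applying (12) at both points gives

$$\log n(T')-\log n(T)=\big(1+O(T'^{\,\omega/2-1})\big)\,(bT'^2-bT^2).$$

The set $\{bT^2:T\in\mathcal T\}$ has density one. The map $bT^2\mapsto\log n(T)$ is eventually increasing and bi-Lipschitz, with constants tending to 1. So $\log\mathcal E$ has density one.

*Step 3: rescaling.* Let $n=n(T)$, and put

$$\xi=T+\frac{s}{2bT},\qquad y=b\xi^2-bT^2,\qquad F(s)=\frac{\hat f(\xi)}{\hat f(T)},\qquad\ell=\frac{|\hat f(T)|^2}{bT}.$$

As $T\to\infty$ in $\mathcal T$, we have $y\to s$. For $\xi\ge0$, we have $y/s\ge1/2$. By (12), $|F(s)|\le e^{o(1)|s|}$ for $\xi\ge0$. By (12) and Cauchy's estimate, $F\to1$ locally uniformly.

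Fix $x>0$. Since $1/n=o(\ell)$, we have, uniformly in $w$,

$$Q_x(w):=\frac{R_{xn}(w)-\int_{|\xi|>T}|\hat f|^2}{\ell}=\int_{-2bT^2}^\infty\Big[\big(|1-w|^2-\mathbb 1_{\{s>0\}}\big)|F|^2+\frac{|w|^2e^y}{x}\Big]ds+o(1).$$

We minimize the integrand pointwise, first over all values of $w$ and then over $w\in\{0,1\}$. In both cases, the minimum is bounded in modulus by $e^y/x$ for $s<0$, and by $x|F|^4e^{-y}$ for $s>0$. By dominated convergence,

$$\inf_wQ_x(w)\to\int\Big[\frac1{1+xe^{-s}}-\mathbb 1_{\{s>0\}}\Big]ds=-\log x,$$

$$\inf_{w\in\{0,1\}}Q_x(w)\to\int\big[\min(1,e^s/x)-\mathbb 1_{\{s>0\}}\big]ds=1-\log x .$$

The first limit, with $x=1$, shows that $\eta_n=\int_{|\xi|>T}|\hat f|^2+o(\ell)$. The second limit is attained by the cutoff at $s=\log x$. It changes sign at $x=e$, so $N_{SC}(\eta_n)\sim en$.

*Step 4: the other methods.* Take $\alpha=e^{-bT^2}$ and $c_\varphi^2(\beta T)^{2r}=e^{-bT^2}$. For each of TK, MM and MO, we have $w\to1/(1+e^s)$. Also $|1-w|^2\le Ce^y$ for $s<0$, and $|w|\le Ce^{-y}$ for $s>0$. By dominated convergence, $Q_x(w)\to-1+1/x$, which is negative for $x>1$. Every method has $N_M(\eta_n)\ge n$, so these three satisfy $N_M(\eta_n)\sim n$.

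For DK, the function $v\mapsto\hat\varphi(e^v)$ is uniformly continuous. So on any interval $|s|\le s_0$, the multiplier is within $o(1)$ of a constant, uniformly in the bandwidth. Completing the square in the integrand of $Q_x$ gives

$$\liminf\ \inf_{w\in DK}Q_x(w)\ge-\log x+\min_{c\in\mathbb C}\int_{-s_0}^{s_0}\Big|c-\frac1{1+e^s/x}\Big|^2ds .$$

The right side tends to infinity with $s_0$. As $x$ is arbitrary, $N_{DK}(\eta_n)/n\to\infty$. ■

Under supersmooth noise, the cutoff can attain sharp minimax constants (Butucea and Tsybakov [3]). There is no conflict: a constant factor in the sample size is invisible at first order when the risk decays more slowly than every power of $n$.

### 4.4 Spectral cutoff versus all monotone filters

The factor $e$ is also the worst case for the cutoff in general. Let $N_{\rm mon}$ be the sample size required by the method made of all monotone multipliers.

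**Proposition 14.** For every noise, every scale and every square integrable density satisfying (A), we have $\liminf N_0/N_{\rm mon}\le e$. The constant is attained at regular densities of index 0.

PROOF. Put $\mathcal R(n)=\min_{t\ge0}(H(t)+t/n)$. Let $\tilde H$ be the greatest convex minorant of $H$, and let $x=-\tilde H'$. Then $\mathcal R(n)=\int_0^\infty\min(x,1/n)\,dv$. Every monotone multiplier $k(u)$ satisfies

$$EH(U_k)+\frac{\kappa(k)}n\ge\int\Big[(1-k)^2x+\frac{k^2}n\Big]dv\ge\int\frac{x\,dv}{1+nx}=E\,\mathcal R(n/Z),$$

because $E\min(x,Z/n)=x/(1+nx)$.

The function $\mathcal R$ is bounded and continuous, and it decreases to 0. Also $m_\theta(1/Z)\ge1/e$. For $\lambda>e$, Lemma 9 with $U=1/Z$ and $U'=\lambda$ gives arbitrarily large $n$ such that $\mathcal R(\lambda n)\le E\mathcal R(n/Z)=:\eta$. By (2), $N_{\rm mon}(\eta)\ge(1-o(1))n$ and $N_0(\eta)\le(1+o(1))\lambda n$.

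At index 0, Proposition 2 gives $N_{\rm mon}\le N_{P_1}\sim N_0/e$. ■

## 5 Numerical values

The simulations of [16] use a Beta(3,2) density and mollifiers of order 2. For this density, $|\hat f|^2\sim C\xi^{-4}$. Hence $\theta=3(1-p)$ and $q=1+\theta$. By Proposition 11, mollification then has efficiency 1 under every noise satisfying (N): the test density is one for which it is the best profile. Table 1 gives the efficiencies computed from the cost formula.

| Noise | $\theta$ | MO, MM | $K_*$ | SC | TK | DK (Gaussian kernel) |
|---|---|---|---|---|---|---|
| exponential | 1 | 1 | 0.82 | 0.62 | 0.11 | 0.45 |
| Laplace | 3/5 | 1 | 0.82 | 0.55 | 0.53 | 0.15 |
| Gaussian or Cauchy | 0 | 1 | 0.75 | 0.37 | 1 | – |

*Table 1: Asymptotic efficiencies at the Beta(3,2) density. In the last row, DK is not a profile method.*

The last row shows that the poor performance of Tikhonov regularization in those simulations does not persist asymptotically.

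For Laplace noise, the constant of Theorem 12 is $\Lambda\approx1.05$ with a Cauchy mollifier and $\Lambda\approx0.93$ with a Gaussian one. For exponential noise, the values are $1.34$ and $1.10$. Thus the order of the mollifier can decide whether modified mollification improves on Tikhonov regularization at every regular density.

## 6 Conclusion and perspectives

At regular densities, the monotone filter shapes that cannot be improved are exactly those of the form (7). Any other shape can be replaced by one that saves a fixed fraction of the sample. Without prior knowledge of the index, the best guarantee is given by $K_*$.

These results have limits. They concern linear filters with optimal tuning, and they are asymptotic. For irregular spectra, Theorems 8 and 12 and Proposition 14 give conclusions only along a sequence of tunings or risk levels. We have not determined the complete class for optimally tuned methods over all irregular densities. We have also not studied how much of the gain survives a data-driven choice of the parameter.

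## 7 Appendix: reminders

**Regular variation** (Bingham et al. [2, Chapter 1]). Let $G\ge0$ be measurable, locally bounded on $[1,\infty)$, and regularly varying with index $\rho$. Then $G(tx)/G(t)\to x^\rho$ locally uniformly in $x>0$. Potter's bound states that, for each $\delta>0$, we have $G(tx)\le CG(t)\max(x^{\rho-\delta},x^{\rho+\delta})$ for large $t$ and $tx\ge1$. If $\rho\ge-1$, Karamata's theorem states that $\int_1^tG$ varies regularly with index $\rho+1$.

**Continuity theorem** (Feller [12, Section XIII.1]). If the Laplace transforms of positive measures on $[0,\infty)$ converge to a finite limit on an interval $(a,\infty)$, then the limit is the Laplace transform of a positive measure on $[0,\infty)$.

**Lagrange multipliers** (Luenberger [15, Section 8.3]). Suppose that a real convex functional attains its minimum on a convex set under finitely many real convex inequality constraints, and that some point satisfies all the constraints strictly. Then the minimizer also minimizes, over the convex set, a Lagrangian with nonnegative multipliers.

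**Landau's lemma** (Titchmarsh [19, Section 3.9], with Jensen's formula). Let $F$ be analytic on $|z|\le R$, with $F(0)=1$ and $|F|<e^M$, where $M>1$. Then $F$ has $O(M)$ zeros $z_j$ in $|z|\le R/2$, and $|F'/F-\sum_j(z-z_j)^{-1}|=O(M/R)$ on $|z|\le R/4$.
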